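# Learning Unambiguous Invertible Binary Grammars from a Random Fraction of the Brackets in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a context-free grammar from random sentences in which each bracket of the parse tree is shown, without its label, only with a known probability p. We give an algorithm for grammars that are binary, invertible and unambiguous. Up to an end marker, every unambiguous context-free language without the empty word has such a grammar. The production probabilities may be chosen by an adversary, but are then slightly perturbed at random.

For every fixed p > 0, the algorithm outputs with high probability a grammar structurally equivalent to the unknown one. Its time is polynomial in the number of symbols, the expected phrase lengths, and the reciprocals of the perturbation size and of the least production frequency. If distinct nonterminals generate disjoint languages, the time is also polynomial in 1/p. No negative examples or queries are used, and the grammar need not be reversible.

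## 1 Introduction

We ask how much structural information is needed to learn a context-free grammar efficiently from positive examples. Some is necessary if the intended structure is to be found. The grammars

> S → A$, A → Aa | aa  and  S → A$, A → aA | aa

give the same distribution of sentences when corresponding productions have equal probabilities, but they bracket the sentences differently.

Sakakibara [Sak92] showed that reversible grammars can be identified from positive examples that carry all their brackets, such as

> [[an [old sailor]] [told [a [long story]]]].

Complete bracketings are expensive. What markup or a casual annotator provides is closer to

> an old sailor told [a long story].

Learning from such data has been studied experimentally since [PS92]. We prove a polynomial bound for it, in the model where each bracket is shown independently with probability p. The algorithm has the following properties.

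**(1) The intended structure is learned exactly.** The output has precisely the unlabelled parse trees of the unknown grammar. That grammar must be binary, invertible and unambiguous. It may be recursive, and it need not be reset-free.

**(2) Any fixed fraction of the brackets is enough.** All sentences may be long, so that a sample of polynomial size contains no completely bracketed sentence and no sentence twice. If distinct nonterminals generate disjoint languages, p may even be inverse polynomial.

**(3) The time is polynomial after smoothing.** Let M bound the number of symbols and the expected length of a string derived from any nonterminal. Suppose each production is used at least 1/M times per sentence on average. If the production probabilities have undergone a random perturbation of relative size r, then time (M/rδ)^{O(1/p)} suffices for confidence 1 − δ. No rank or distinguishability assumption is made.

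The proof has three parts. A guessed piece of a binary tree is correct exactly when no true bracket crosses it, and the frequency of this event can be estimated from the visible brackets (Section 3). After a perturbation, such frequencies distinguish any two symbols that share a sibling, unless each occurs only once in the right sides of the grammar (Sections 4 and 5). The algorithm uses this to build a parser level by level, keeping the number of guesses polynomial (Section 6).

## 2 Preliminaries

A grammar G = (N, Σ, P, S) is *binary* if every production has the form A → XY, where X and Y are *symbols*, that is, members of N ∪ Σ. We assume that no symbol is useless and that S occurs in no right side. G is *invertible* if no two productions have the same right side. It is *unambiguous* if each sentence has one parse tree. It is *separated* if it is unambiguous and distinct nonterminals generate disjoint languages.

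The unknown grammar G is always binary, invertible and unambiguous. Any unambiguous binary grammar can be made invertible by the subset construction [McN67]. This preserves its bracketings, apart from an end marker that collects the start symbols in productions S → A$. The construction may enlarge the grammar exponentially, and our bounds refer to the invertible grammar.

A *skeleton* is a terminal or a tree σ(s,t), where s and t are skeletons. Its *yield* is the string of its leaves. A *phrase with label X* is the skeleton of a parse tree with root X; a terminal is its own phrase. By invertibility each phrase has one label. By unambiguity each string is the yield of at most one phrase with a given label. Two grammars are *structurally equivalent* if their start symbols have the same phrases.

A *class* is a set of skeletons, and UV = {σ(s,t) : s ∈ U, t ∈ V}. A class is *pure with label X* if all the phrases in it have label X. It may also contain skeletons that are not phrases.

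A *context* is a skeleton with a hole in place of one subtree. We write c↑ for the context of the parent of the hole of c. A *probe* is a nonnegative function of contexts. Two nodes are *disjoint* if neither lies in the subtree of the other.

Let q assign positive probabilities to the productions, summing to 1 for each left side. Let T be the skeleton of a random parse tree and w its yield. Condition-1 below makes all the following expectations finite.

- The *frequency* f(U) is the expected number of nodes of T whose subtree is in U.
- f(X) and f(ρ) are the expected numbers of nodes with label X and with production ρ.
- f(U; g) is the expected sum of the probe g over the contexts of the nodes whose subtree is in U.
- f₂(U,V) is the expected number of ordered pairs of disjoint nodes with subtrees in U and V respectively.

Let μ(s) be the product of the production probabilities in a phrase s. If s has label X, then Pr(T = c[s]) = ω_X(c)μ(s), where ω_X(c) depends only on X and c. A similar factorization holds for two holes. Put O_X = ω_X/f(X). This is a probability distribution on contexts, and O_X(g) denotes the mean of g under it. If U and V are pure with labels X and Y, then

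f(U; g) = f(U) O_X(g),
f₂(U,V) = f(U) f(V) κ(X,Y),
f(UV) = f(U) f(V) f(ρ) / (f(X) f(Y)).  (1)

Here κ is symmetric and depends only on the labels, and ρ is the production with right side XY. If there is no such production, f(UV) = 0.

The factorization also gives the following fact and its mirror image.

**(∗)** Let C → AD be a production. Under O_A, the hole has a right sibling labelled D with positive probability. Conditionally on this event, the sibling and c↑ are independent. The sibling has law μ on the phrases of D, and c↑ has law O_C.

## 3 Structural Identification from Partial Brackets

A *span* of w is an interval of at least two positions. The *brackets* of T are the spans of its internal nodes. An *example* consists of w and a subset of the brackets of T, each included independently with probability p. The learner knows Σ and p and receives independent examples. It must output a grammar structurally equivalent to G.

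Two spans *cross* if they intersect and neither contains the other.

**Lemma 1** *A span is a bracket of T if and only if no bracket of T crosses it.*

*Proof.* Brackets do not cross each other. Suppose the span I is not a bracket, and take the smallest bracket containing I. Then I meets both children of that bracket and fails to contain one of them. That child is a bracket crossing I. ∎

A *statistic* assigns to each string w a finite list of pairs (Z_i, c_i), where Z_i is a set of spans and c_i ≥ 0. Its *value* is

E Σ_i c_i · 1[every span in Z_i is a bracket of T].

For instance, f(U) is the value of a statistic. For each interval of w and each skeleton in U with that yield, list the brackets of the skeleton, placed on that interval, with weight 1. Pairs of disjoint intervals give f₂(U,V) in the same way.

The estimator in the next proof is the one used for lossy population recovery in [PSW17], following [OSW16].

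**Proposition 2** *Suppose E(Σ_i c_i)² ≤ b², where b ≥ 1, and let 0 < α < 1. The value of the statistic can be estimated within α, with probability 1 − δ, from (2b/α)^{O(1/p)}/δ examples. If every Z_i has at most 14 members, O(b²/(p²⁸α²δ)) examples suffice.*

*Proof.* Put ε = α/2b and ν = 2 ln(1/ε). Let Y be a Poisson variable with mean ν, and define

ψ(j) = (1 − 1/p)^j Pr(Y ≥ j),  with 0⁰ = 1.

Then |ψ(j)| ≤ p^{−j} Pr(Y ≥ j) ≤ E p^{−Y} ≤ ε^{−2/p}.

Fix T and i. Let k be the number of brackets of T that cross some member of Z_i, and let J_i be the number of these that are shown. The learner can compute J_i, which is binomial with parameters k and p. Hence

E ψ(J_i) = (1 − p)^k E Σ_{j≤Y} (−1)^j C(k,j).

For k = 0 this is 1. For k ≥ 1 the inner sum is (−1)^Y C(k−1,Y), so the expression equals (1 − p)^k e^{−ν} L_{k−1}(ν). Here L_n is the Laguerre polynomial, which satisfies |L_n(ν)| ≤ e^{ν/2} for ν ≥ 0 [AS64, 22.14.12]. The expression is therefore at most ε in absolute value.

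By Lemma 1, Σ_i c_i ψ(J_i) estimates the value with bias at most εb = α/2. Its second moment is at most b²ε^{−4/p}, and Chebyshev's inequality gives the first bound. For the second bound, use the unbiased estimator Σ_i c_i p^{−|Z_i|} 1[all of Z_i is shown]. ∎

## 4 Conditions for Efficient Inference

**Condition-1 (with bound M).** G has at most M symbols. A random derivation from any nonterminal terminates, with a string of expected length at most M. Every production satisfies f(ρ) ≥ 1/M.

Under this condition all f(X) and f(ρ) lie in [1/M, M], and there are at most M² productions. Moreover,

Pr(|w| > t) ≤ exp(−t/32M²) for integers t ≥ 2M.  (2)

To see this, follow the leftmost derivation and add up the expected lengths of the symbols in the current sentential form. The sum is a martingale that starts at a value at most M and has increments at most 2M in absolute value. If |w| > t, it exceeds t after t steps. Azuma's inequality gives (2), from any starting nonterminal. In particular, E|w|^j = O(M^{2j}) for fixed j.

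Call productions ρ: C → AD and ρ′: C′ → BD with A ≠ B *rivals*. Productions with right sides DA and DB are also rivals, and every statement below includes this mirror case.

The *count vector* of a parse tree records how often it uses each production. Let Λ ⊆ ℝ^P be the linear span of the count vectors of parse trees from S. The vector f = (f(ρ)) lies in Λ. For x ∈ ℝ^P and X ≠ S, let x(X) be the sum of x(ρ) over all occurrences of X in right sides. For a count vector this is the number of nodes labelled X. The *form* of a pair of rivals is

Φ(x) = x(ρ)x(B) − x(ρ′)x(A).

**Condition-2 (with margin Δ ≤ 1).** For every pair of rivals, either Φ vanishes on Λ or |Φ(f)| ≥ Δ.

Let q̄ be any positive production probabilities and let 0 < r ≤ 1. An *r-perturbation* of q̄ multiplies each q̄(ρ) by an independent uniform variable ξ_ρ ∈ [1, 1+r] and renormalizes for each left side.

**Proposition 3** *The probability that an r-perturbation satisfies Condition-1 but violates Condition-2 is at most 256M⁸√Δ / r.*

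*Proof.* We may assume that Condition-1 holds for some q. Choose any vectors v_X ∈ ℝ^P with v_a = 0 for terminals a, and let e_ρ be the unit vectors. Cancellation along the edges of a parse tree from S with count vector n gives

n − v_S = Σ_{ρ: A→XY} n(ρ)(e_ρ + v_X + v_Y − v_A).  (3)

*Small trees span Λ.* Take for v_X the count vector of a shortest phrase s_X of X, which has length at most M. Each nonterminal A has a context c_A with at most (M−1)M leaves besides the hole. The vector in parentheses in (3) is the difference of the count vectors of c_A[σ(s_X,s_Y)] and c_A[s_A]. Thus Λ is spanned by count vectors with coordinate sum at most 2M². Call these *small*.

*Derivatives.* Now take for v_X the expected count vector of a random phrase of X, so that v_S = f. Write d_ρ for the vector in parentheses in (3). Differentiating the linear equations v_A = Σ q(ρ)(e_ρ + v_X + v_Y) gives

ξ_ρ ∂f/∂ξ_ρ = f(ρ) d_ρ.

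Let F be a homogeneous polynomial of degree k ∈ {1,2}, and let n be small. By (3) and Euler's identity,

∇F(f)·n = kF(f) + Σ_ρ n(ρ) (ξ_ρ/f(ρ)) ∂F(f)/∂ξ_ρ.

Suppose that Condition-1 holds, |∇F(f)·n| ≥ η, and |F(f)| ≤ ζ ≤ η/4. Then some ρ has |∂F(f)/∂ξ_ρ| ≥ η/8M³.

Fix all variables except this ξ_ρ. Unless ρ is the only production of its left side, in which case the derivative is zero, t = q(ρ) is an injective function of ξ_ρ. Only one row of the mean matrix of the branching process depends on t, and it is affine in t. By Cramer's rule, the coordinates of f are polynomials of degree at most 2 in t over a common affine denominator. So F(f) is constant or takes each value at most four times.

The values of ξ_ρ satisfying the two inequalities on F(f) and its derivative therefore have measure at most 4 · 2ζ · 8M³/η. Summing over ρ gives

Pr(Condition-1, |∇F(f)·n| ≥ η, |F(f)| ≤ ζ) ≤ 64M⁵ζ/(rη).  (4)

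For ζ > η/4 this bound is trivial.

*Conclusion.* Suppose Φ does not vanish on Λ. Then there are small n and n′ with ∇Φ(n′)·n ≠ 0, and this number is an integer. Apply (4) to the linear form F(x) = ∇Φ(x)·n and the vector n′, with η = 1 and ζ = √Δ. Then apply it to Φ and n, with η = √Δ and ζ = Δ. Together these give

Pr(Condition-1, |Φ(f)| ≤ Δ) ≤ 128M⁵√Δ / r.

There are at most 2M³ pairs of rivals. ∎

Small perturbations preserve Condition-1. They change the probability of any t derivation steps by a factor at most (1+r)^t. So if q̄ satisfies Condition-1 and r ≤ 1/64M², then by (2) all expected lengths and production frequencies change by O(rM⁴). When r is at most a small constant times M⁻⁵, Condition-1 holds with bound 2M.

## 5 Profiles of Symbols

In a reset-free grammar, two nonterminals that fit the same place in a production are equal. This section gives a statistical substitute for that property.

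Condition-2 says nothing about rivals whose form vanishes on Λ. They are handled by the following identity.

**Lemma 4** *Assume Condition-1. Let ρ: C → AD and ρ′: C′ → BD be rivals whose form vanishes on Λ. Put (X₁,…,X₄) = (C, C′, A, B) and (s₁,…,s₄) = (1, −1, −1, 1). Then*

Σ_{i,j} s_i s_j κ(X_i,X_j) = 1/f(A) + 1/f(B) − 1/f(ρ) − 1/f(ρ′).

*Proof.* For a node u, define

z₁(u) = 1[u uses ρ]/f(ρ) − 1[u uses ρ′]/f(ρ′),
z₀(u) = 1[u has label A]/f(A) − 1[u has label B]/f(B),

and put z = z₁ − z₀. Since Φ vanishes on Λ, we have ∇Φ(f)·n = 0 for the count vector n of any parse tree from S. Dividing by f(ρ)f(B) = f(ρ′)f(A) shows that z sums to zero over the nodes of every such tree.

Substituting phrases into a fixed context now shows that the sum of z over a phrase depends only on its label X. Call this sum y(X), and write y(u) for its value at the label of u.

Put ⟨g,h⟩ = E Σ_u g(u)h(u). Expand 0 = (Σ_u z(u))² and separate the disjoint pairs from the others. This gives

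E Σ_{u,v disjoint} z(u)z(v) = ⟨z,z⟩ − 2⟨z,y⟩.

By (1), the left side is the sum in the statement.

Let z_ρ and z_ρ′ be the values of z at nodes using ρ and ρ′. Then y(C) = z_ρ + y(A) + y(D) and y(C′) = z_ρ′ + y(B) + y(D). Therefore

⟨z,y⟩ = y(C) − y(C′) − y(A) + y(B) = z_ρ − z_ρ′ = ⟨z₁,z⟩.

The right side above is thus ⟨z − 2z₁, z⟩ = ⟨z₀,z₀⟩ − ⟨z₁,z₁⟩, which is the stated value. ∎

Let 𝒲 be a finite family of classes. Its *probes* are the following, where W ranges over 𝒲 and W′ ranges over the members of 𝒲 and the products of two members:

- e_W(c), the indicator that the hole has a right sibling in W;
- N_W′(c), the number of nodes disjoint from the hole with subtree in W′;
- e_W(c) · N_W′(c↑), taken to be 0 if the hole is the root;
- the mirror images of the first and third kinds.

For the first three kinds, f(U; g) equals f(UW), f₂(U,W′) and f₂(UW,W′) respectively.

The *profile* of a class U with f(U) > 0 is the vector of all f(U; g)/f(U). The profile of a symbol X is the vector of all O_X(g). By (1), a pure class has the profile of its label. Distances between profiles are taken in the maximum norm.

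For 0 < θ ≤ 1, a symbol is *θ-represented* if it is the label of a pure member of 𝒲 of frequency at least θ. A symbol is *single-use* if it has exactly one occurrence in the right sides of G. Put

γ(θ) = θ³Δ/4M⁹.

From here through Theorem 10, Conditions 1 and 2 are assumed.

**Proposition 5** *Let A, B and D be θ-represented, with A ≠ B, and let ρ: C → AD be a production. Suppose the profiles of A and B are at distance less than γ(θ). Then there is a production ρ′: C′ → BD, and both A and B are single-use.*

*Proof.* Let W represent D. By (1),

O_A(e_W) = f(W)f(ρ)/(f(A)f(D)) ≥ θ/M³.

If BD were not a right side, O_B(e_W) would be 0. So ρ′ exists, and

|O_A(e_W) − O_B(e_W)| = f(W)|Φ(f)| / (f(A)f(B)f(D)) ≥ θ|Φ(f)|/M³.

By Condition-2, Φ vanishes on Λ. Hence f(ρ)/f(A) = f(ρ′)/f(B). If this ratio is 1, both symbols are single-use.

Otherwise A has another occurrence, so f(A) − f(ρ) ≥ 1/M and 1/f(ρ) − 1/f(A) ≥ 1/M³. The same holds for B. The sum in Lemma 4 is then at most −2/M³. So for some X ∈ {C, C′, A, B}, one of

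|κ(A,X) − κ(B,X)|,  |κ(C,X) − κ(C′,X)|

is at least 1/4M³.

This X is the label of a pure class W′ with f(W′) ≥ θ²/M³: take the representative of A or B, or its product with W. By (1),

O_A(N_W′) = f(W′)κ(A,X),
O_A(e_W · N_W′(c↑)) = O_A(e_W) f(W′)κ(C,X).

The same formulas hold with B and C′, and O_B(e_W) = O_A(e_W). One of these two probes therefore differs on A and B by at least (θ/M³)(θ²/M³)/4M³ ≥ γ(θ). This is a contradiction. ∎

The *extended probes* of 𝒲 are the functions g(c↑ʲ), where g is a probe of 𝒲 and 0 ≤ j < M. They are 0 if the hole has depth less than j. They define *extended profiles*.

**Proposition 6** *Suppose every symbol is θ-represented. If the extended profiles of A and B are at distance less than γ(θ), then O_A = O_B.*

*Proof.* Put A₀ = A and B₀ = B. If they differ, one of them is not S and so occurs in a right side. By Proposition 5 they are single-use and occur in rival productions, with left sides A₁ and B₁. By (∗), the mean of g(c↑^{j+1}) under O_A equals the mean of g(c↑ʲ) under O_{A₁}, and likewise for B.

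The argument can therefore be repeated as long as A_j ≠ B_j and j < M. The symbols A₀, A₁, … are distinct, since otherwise every node with a certain label would have a proper ancestor with the same label. As there are at most M symbols, A_j = B_j for some j. Going back down the chain with (∗) gives O_A = O_B. ∎

## 6 Learning Algorithm

We describe the algorithm PB, for "partial brackets", and then prove its correctness and its time bound. It uses a procedure that sorts skeletons by the profiles of their labels. The procedure is given a family of classes without being told which are pure.

Put

H = ⌈c₀M³/Δ⌉,  m = 2M²(H+1),  θ₁ = H^{−c₁},  θ₂ = 1/(72Mm²).

The large absolute constants c₀ and c₁ are fixed in the analysis.

**Procedure SORT**

*Input:* a class Q, a family 𝒲 of at most m subclasses, a set of probes, and a threshold θ.

*Output:* a subclass R of Q, divided into blocks.

*Procedure:* Put ε = γ(θ)/20.

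1. Estimate f(U ∩ V) within θ for all U, V ∈ 𝒲, including U = V. Call U ∩ V *rare* if its estimate is below 2θ. Call U *light* if its estimate is below 5mθ. Obtain R by removing from Q all light classes and all rare intersections.
2. Estimate within ε the profile of every intersection that is not rare. Call U *coherent* if it is not light and its estimated profile is within 2ε of that of every U ∩ V that is not rare.
3. Choose a maximal set of coherent classes whose estimated profiles are more than 6ε apart. These estimates are the *centres*, and there is one block for each.
4. For t ∈ R, take the first coherent class containing t. Put t in the block of the first centre within 6ε of the estimated profile of that class.

**Algorithm PB**

*Input:* M, Δ, δ, p, Σ and access to examples.

*Output:* a grammar G′.

*Procedure:*

1. For h = 0, 1, …, H, do the following.
   - The *basic classes of level h* are the singletons {a} with a ∈ Σ and, if h > 0, the products of two blocks of R_{h−1}. Let Q_h be their union.
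   - For 0 ≤ j ≤ h and each basic class K of level h − j, let K^{(j)} consist of the members of Q_h that have a subtree in K at depth exactly j. Let 𝒲_h be the family of these classes.
   - Run SORT on Q_h and 𝒲_h, with the probes of 𝒲_h and threshold θ₁. Call the result R_h.
2. Run SORT on Q_H and 𝒲_H again, with the extended probes and threshold θ₂. Call the result R*.
3. For all blocks U, V, W of R*, estimate f(U ∩ VW) within 1/8M. Accept the triple (U,V,W) if the estimate is at least 1/4M.
4. Take the blocks of R* as nonterminals. For each accepted triple, include the productions U → XY, where X is V or a terminal in V, and Y is W or a terminal in W. The start symbol is the block that is never second or third in an accepted triple. Delete useless symbols and output the grammar.

Classes are represented by these definitions and are never written out. We first assume that every estimate has its stated accuracy.

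Call 𝒲 *adequate* for Q if every phrase in Q lies in a pure member of 𝒲, and every other skeleton in Q lies in a member of frequency 0.

**Lemma 7** *If 𝒲 is adequate for Q, then SORT is well defined and has the following properties.*

*(a) Every member of R is a phrase whose label is θ-represented.*

*(b) Each centre is within 3ε of the profile of some symbol, and there are at most M blocks.*

*(c) The profile of the label of t ∈ R is within 9ε of the centre of its block.*

*(d) f(Q ∖ R) ≤ 9m²θ.*

*Proof.* Classes of frequency 0 are light, so any t ∈ R is a phrase. It lies in a pure member V of 𝒲. This V is not light, which gives (a). It is also coherent, since its subclasses of positive frequency all have the same profile. So step 4 is well defined.

Let U be any coherent class containing t. The intersection U ∩ V contains t, so it is not rare, and it is pure. Hence the estimated profile of U is within 3ε of the profile of the label of t. This gives (c).

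Any coherent U has frequency at least 4mθ, and its phrases are covered by at most m pure members. One of the corresponding intersections has frequency at least 4θ and so is not rare. Thus the estimated profile of U is within 3ε of the profile of a symbol. Two centres cannot be this close to the same profile, which gives (b).

A light class has frequency at most 6mθ and a rare intersection at most 3θ. This gives (d). ∎

**Lemma 8** *For every h, the family 𝒲_h has at most m members and is adequate for Q_h. Moreover, T and all its subtrees lie in R_H, except with probability at most*

β = exp(−H/32M²) + 9(H+1)m²θ₁.

*Proof.* We use induction on h. By Lemma 7(b), each level has at most M + M² basic classes, which gives the size bound. Terminals lie in pure singletons.

Consider t = σ(s,s′) ∈ UV, where U and V are blocks of R_{h−1}. If f(UV) = 0, then t is not a phrase, since every phrase has positive frequency, and UV is the required member.

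Suppose f(UV) > 0. Let 𝒜 and 𝒟 be the sets of labels occurring in U and V. By Lemma 7, these labels are θ₁-represented in 𝒲_{h−1}, and two labels in the same block have profiles at distance at most 18ε < γ(θ₁).

Some AD with A ∈ 𝒜 and D ∈ 𝒟 is a right side. By Proposition 5, so is BD for every B ∈ 𝒜. By its mirror image, so is BD′ for every D′ ∈ 𝒟. Hence every member of UV is a phrase. If 𝒜 and 𝒟 are singletons, UV is pure.

Otherwise suppose, by symmetry, that 𝒜 has at least two members. By Proposition 5 all of them are single-use, including the label B of s. By induction, s lies in a pure member K^{(j)} of 𝒲_{h−1}. Then t lies in the member K^{(j+1)} of 𝒲_h.

Any phrase in K^{(j+1)} has a child in K^{(j)}, and that child has label B. The root of the phrase must then use the only production whose right side contains B. So K^{(j+1)} is pure, and 𝒲_h is adequate.

For the last statement, Lemma 7(d) bounds by 9(H+1)m²θ₁ the probability that a subtree of T lies in some Q_h ∖ R_h. If none does, induction shows that every subtree of height at most h lies in R_h. By (2), T has height more than H with probability at most exp(−H/32M²). ∎

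Let 𝓑 be the exceptional event of Lemma 8. By the Cauchy–Schwarz inequality, E[4|w|² 1_𝓑] = O(M⁴√β). We have m ≤ 4H² and H/M² ≥ H^{1/3}. So for any prescribed constant a, we can choose c₁ and c₀ such that

E[4|w|² 1_𝓑] ≤ H^{−a} ≤ 1/8M.  (5)

The constant a is fixed in the proof of Theorem 10.

**Theorem 9** *If every estimate has its stated accuracy, the output G′ of PB is structurally equivalent to G.*

*Proof.* By (5), the phrases outside Q_H have total frequency at most 1/8M. By Lemma 7(d), step 2 removes frequency at most 9m²θ₂ = 1/8M. So the phrases outside R* have total frequency at most 1/4M. Every symbol therefore labels a member of R* and is θ₂-represented. In particular, R* contains all terminals.

Write X ≡ Y if O_X = O_Y. By Proposition 6, inequivalent symbols have extended profiles at least 20ε apart, where ε = γ(θ₂)/20.

Let t ∈ R* have label X. Its centre is within 9ε of the profile of X and within 3ε of the profile of some symbol. That symbol must be equivalent to X, so the centre is within 3ε of the profile of X. Only one centre can be this close. It follows that the blocks correspond bijectively to the classes of ≡, and that each t ∈ R* lies in the block [X] of its label.

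If f(U ∩ VW) > 0, then (U,V,W) = ([C],[A],[D]) for some production C → AD. Conversely, for the triple of any production this frequency is at least 1/M − 2/4M = 1/2M. Indeed, a node whose subtree is outside R* spoils only itself and its parent. Thus step 3 accepts exactly the triples of the productions.

Suppose A ≡ B and C → AD is a production. By (∗), there is a production C′ → BD with C′ ≡ C. The same holds for right children. Induction on skeletons now shows that a nonterminal [X] of G′ derives exactly the phrases, other than leaves, whose labels are equivalent to X.

Finally, S is equivalent to no other symbol, since it alone labels the root. It is also the only symbol that occurs in no right side. So the start symbol of G′ is [S], and it derives exactly the phrases of S. ∎

**Theorem 10** *Let G be binary, invertible and unambiguous, and let q satisfy Conditions 1 and 2. Then PB can be implemented so that, with probability at least 1 − δ, it outputs a grammar structurally equivalent to G using (M/Δδ)^{O(1/p)} examples and time. If G is separated, it can be implemented with (M/Δδp)^{O(1)} examples and time.*

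*Proof.* PB makes H^{O(1)} estimates. We use fresh examples for each, and bound its failure probability on the assumption that all earlier ones were accurate. A union bound and Theorem 9 then give correctness.

Each coordinate of a profile is a ratio with numerator O(M⁴) and denominator at least the threshold. It is therefore enough to estimate numerators and denominators within H^{−O(1)}. In steps 2 and 3, this exponent does not depend on c₀ or c₁.

*Listing skeletons.* Membership of a skeleton in any class or block is decided in polynomial time by dynamic programming over its nodes and the levels h. Every member of R_h is a phrase, so by unambiguity a string x is the yield of at most M members of R_h. These can be listed for all substrings of w and all h, by combining the lists of level h − 1 at each split point and testing membership. Likewise, x is the yield of at most M²|x| members of Q_h and at most M⁴|x|³ members of Q_hQ_h, and these can be listed.

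*Step 1.* The quantities needed have the form f(U) or f₂(U,V), where U and V are subclasses of Q_h or Q_hQ_h. Each is the value of a statistic with at most M⁸|w|¹⁰ terms of weight 1. By (2), Proposition 2 applies with b = M^{O(1)}.

*Steps 2 and 3.* Each quantity needed is E F(T), where F is computable in polynomial time and 0 ≤ F(T) ≤ 4|w|². For each t ∈ R_H with yield w, list its brackets with weight F(t). This statistic has value E[F(T) 1(T ∈ R_H)], which by (5) is within H^{−a} of E F(T). Fix a so that H^{−a} is at most half the required accuracy, and apply Proposition 2.

The work per example is polynomial in H, |w| and the precision to which ψ is computed. By (2), all examples have polynomial length except with probability δ/2. This proves the first bound.

*Separated grammars.* Now each string is the yield of at most one phrase. In a member of Q_h or Q_hQ_h, the subtrees at depth 2 are phrases. Such a skeleton, placed on an interval with its yield, is therefore a subtree of T as soon as its brackets of depth at most 2 are brackets of T. So in step 1 each Z_i can be reduced to at most 7 + 7 spans. In steps 2 and 3, a member of R_H with yield w must be T itself, so Z_i can be taken empty. The second bound of Proposition 2 completes the proof. ∎

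Taking Δ = (rδ/512M⁸)² in Proposition 3, and running PB with failure probability δ/2, we obtain the main result.

**Theorem 11** *Let G be any binary, invertible, unambiguous grammar, and let q be an r-perturbation of arbitrary positive production probabilities. Outside an event of probability δ over the perturbation and the examples, the following holds. If q satisfies Condition-1 with bound M, then PB outputs a grammar structurally equivalent to G using*

(M/rδ)^{O(1/p)}

*examples and time. If G is separated, (M/rδp)^{O(1)} examples and time suffice.*

## 7 Concluding Remarks

For unambiguous invertible binary grammars with slightly perturbed probabilities, a fixed random fraction of the brackets determines the whole structure in polynomial time. Unambiguity served only to bound the number of phrases with a given yield. The first bounds of Theorems 10 and 11 therefore also hold when each string x is the yield of at most M|x|^d phrases, with constants depending on d.

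Some dependence on p is necessary. The two grammars of Section 1 are separated, and their examples are indistinguishable until a bracket is shown, so Ω(1/p) examples are needed. We do not know whether the exponent must grow with 1/p in the general case. The proof does not cover exponential ambiguity, longer right sides, or brackets shown at unknown rates that depend on their labels. Our exponents are large, and we have not tried to reduce them.

We end with the related work. The starting point is [Sak92], where complete skeletons of a reversible grammar lead to identification in the limit. Proposition 5 takes over the role that reset-freeness plays there. Stochastic deterministic tree automata are identified in the limit from complete trees in [COC01]. Spectral methods [CSC+14] give sample bounds from complete trees under singular value assumptions, and [FNZ23] uses structural queries. Clark [Cla06] learns unambiguous NTS languages from plain strings, with bounds that depend on assumed separation parameters.

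Partially bracketed data are treated by re-estimation in [PS92, Hwa99], by genetic search in [SM00], and by neural parsers in [SIML21]. We know of no earlier polynomial bound for exact structural identification from such data.

Several tools come from elsewhere. Lossy population recovery was first solved in polynomial time for every fixed rate by Moitra and Saks [MS13]; Lemma 1 is what connects it to parsing. Merging states level by level and discarding rare ones follows [RST98], where distinguishability is assumed. Perturbing the distribution of examples follows Kalai and Teng [KT08]. Some such hypothesis is to be expected, since under a cryptographic assumption even finite automata are hard to learn under the uniform distribution [DV21].
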